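# Biconvexity is necessary for Lasso ℓ1 reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fosson proved the numerical convergence of Lasso ℓ1 reweighting by recognizing it as the alternating minimization of a biconvex functional. We ask whether a weight update without this structure can have the same guarantee, and show that it cannot. A piecewise smooth rule, possibly nonseparable and discontinuous, yields numerical convergence for all data with an invertible matrix if and only if it is biconvex. Every other such rule has an exact cycle. If convergence is also required of the soft thresholding variant, the equivalence holds for arbitrary rules, with no regularity assumption. The adaptive rule of Candès, Wakin and Boyd is among those that can cycle. We show that it oscillates on an open set of compressed sensing problems, and we give a biconvex replacement.

## 1 Introduction

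Iterative ℓ1 reweighting (IRL1) methods are specified by a rule that turns the current estimate into new weights. Some rules are obtained by differentiating a penalty, and have a well-developed convergence theory. Others are written down directly and assessed by simulation. This letter determines which rules admit a convergence guarantee that is valid for all data.

We recall the method in Section 1.1 and its biconvex interpretation in Section 1.2. Section 1.3 discusses earlier work and poses the question, and Section 1.4 summarizes the answer.

### 1.1 Lasso and ℓ1 reweighting

A sparse vector $x\in\mathbb R^n$ is to be estimated from measurements $y\approx Ax$, with $A\in\mathbb R^{m\times n}$. Write $|x|$ for the vector of magnitudes. Given weights $w\ge0$, the weighted Lasso minimizes $\frac12\|y-Ax\|_2^2+\lambda\langle w,|x|\rangle$. The weighted Basis Pursuit (BP) minimizes $\langle w,|x|\rangle$ subject to $Ax=y$. IRL1 solves a sequence of such problems, with weights computed from the previous solution. The classical choice is $w_i=1/(|x_i|+\epsilon)$ [4].

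### 1.2 The biconvex interpretation

Fosson [6] considered the rules $w_i=g'(|x_i|)$, with $g$ increasing and strictly concave. For these rules, the Lasso step and the weight update are the two partial minimizations of one biconvex functional. Under a uniqueness assumption for the Lasso, this gives *numerical convergence*: $\|x(t+1)-x(t)\|_2\to0$. This is the property that makes the usual stopping test terminate. The same paper proposed a variant in which each Lasso is replaced by one step of iterative soft thresholding (IST).

### 1.3 Review of the literature and the converse problem

Sufficient conditions for convergence are known well beyond the setting of [6]. Wipf and Nagarajan [16] derived nonseparable rules from concave penalties. Convergence of the whole sequence has been proved for several IRL1 schemes under Kurdyka–Łojasiewicz assumptions [11, 14, 17]. These convergence proofs rest on a penalty. They do not apply to the adaptive choice of $\epsilon$ in [4, Section 3.2], or to the neighbour-coupled weights of Fang et al. [5, Eq. (40)].

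It is also known when a penalty exists. The criterion is cyclic monotonicity [13, Theorem 24.8], which for smooth maps requires a symmetric Jacobian. Reehorst and Schniter [12] used Jacobian symmetry to show that common denoisers have no associated regularizer.

However, the absence of a penalty does not in itself prevent convergence. For example, plug-and-play IST with an averaged denoiser and a suitable step converges for every least squares term for which it has a fixed point, whether or not a regularizer exists [10]. Hence the question: *is biconvexity one of several mechanisms that make reweighting converge, or the only one?*

We are not aware of earlier work on this question. The nearest result in spirit that we know comes from game theory, where a potential is necessary to guarantee equilibria in cost sharing games [7].

### 1.4 Contribution

We prove that biconvexity is the only mechanism. Section 2 treats the main algorithm and piecewise smooth rules. Section 3 treats the IST variant, obtains the characterization for arbitrary rules, and gives explicit, robust failures of the rules in [4] and [5].

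The sufficiency statements are standard descent arguments. The new part is necessity. It requires cycles whose length cannot be bounded in terms of $n$, although a least squares term has only finitely many parameters.

## 2 Problem statement and theoretical analysis

Let $\mathbb R_+=[0,\infty)$ and $U=(0,\infty)^n$. A *rule* is any map $W:\mathbb R_+^n\to\mathbb R_+^n$. It does not depend on $t$ or on the entries of $A$ and $y$. We call it *piecewise smooth* if it is $C^1$ on an open subset of $U$ of full measure. Jumps are allowed, and every semialgebraic rule qualifies.

> **Algorithm 1 (Lasso IRL1 with rule $W$).** Given $x(0)\in\mathbb R^n$ and $\lambda>0$, for $t=0,1,\dots$
>
> 1. $w(t)=W(|x(t)|)$
> 2. $x(t+1)\in\operatorname{argmin}_x\ L_t(x)$, where $L_t(x)=\frac12\|y-Ax\|_2^2+\lambda\langle w(t),|x|\rangle$

A *cycle* is a non-constant periodic run. If $A$ is invertible, every Lasso has a unique solution, so a cycle cannot be caused by ties.

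### 2.1 Biconvex rules

We call $W$ *biconvex* if there is a proper convex $h:\mathbb R^n_+\to\mathbb R\cup\{+\infty\}$ such that, for every $x$, the vector $W(|x|)$ minimizes over $w$ the functional
$$\mathcal F(x,w)=\tfrac12\|y-Ax\|_2^2+\lambda\big[\langle w,|x|\rangle+h(w)\big].$$
This is the functional of [6], with $h$ no longer required to be separable. An equivalent condition is that some $G:\mathbb R_+^n\to\mathbb R$ satisfies
$$G(v)\le G(u)+\langle W(u),v-u\rangle\qquad\text{for all }u,v\in\mathbb R_+^n.\tag{1}$$
Indeed, given $h$, take $G(u)=\min_w[\langle w,u\rangle+h(w)]$. Given $G$, take $h(w)=\sup_v[G(v)-\langle w,v\rangle]$.

**Theorem 1.** *For a piecewise smooth rule $W$, the following are equivalent.*

1. *$W$ is biconvex.*
2. *For all $m,A,y,\lambda$, every run of Algorithm 1 satisfies $\sum_t\|A(x(t+1)-x(t))\|_2^2<\infty$.*
3. *For all invertible $A$ and all $y,\lambda$, every run of Algorithm 1 converges numerically.*
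4. *Algorithm 1 has no cycle for any invertible $A$ and any $y,\lambda$.*

The obstruction carries over to the compressed case. For an index set $J$, let $W^J$ be the rule on $\mathbb R_+^J$ obtained by setting the other magnitudes to zero and keeping the weights indexed by $J$.

**Corollary 1.** *Suppose that $W$ has positive entries, and that $W^J$ is piecewise smooth and not biconvex. Then, for every $m\ge|J|$, there is an $m\times n$ problem on which Algorithm 1 has a cycle supported in $J$, with a unique Lasso solution at each step.*

*Proof.* Apply Theorem 1 to $W^J$, and pad $A$ and $y$ with zeros. Positive weights force the added coordinates to vanish. ∎

Three examples illustrate the criterion. We use the fact that, by (1), $W=\nabla G$ on any open set where $W$ is $C^1$, so its Jacobian is symmetric there.

a) The adaptive rule of [4] is
$$W_i(u)=\frac1{u_i+\epsilon(u)},\qquad \epsilon(u)=\max\{u_{(i_0)},\epsilon_0\},$$
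where $u_{(i_0)}$ is the $i_0$-th largest entry. Take a point with distinct entries above $\epsilon_0$, and let $u_j=u_{(i_0)}$. For $i\ne j$ we have $\partial_jW_i\neq0=\partial_iW_j$. Thus cycles exist whenever $m,n\ge\max\{i_0,2\}$.

b) The rule of [5] is $W_i(u)=1/(u_i+\beta u_{i-1}+\beta u_{i+1}+\epsilon)$, with $\beta>0$ and $u_0=u_{n+1}=0$. Here $\partial_2W_1=-\beta W_1^2$ and $\partial_1W_2=-\beta W_2^2$, which differ for large $u_3$. Thus cycles exist whenever $m,n\ge3$.

c) Rule a) can be repaired. Let $\epsilon(u)$ instead be the least $\epsilon\ge\epsilon_0$ such that $\sum_i u_i/(u_i+\epsilon)\le i_0$. Differentiation in $\log\epsilon$ shows that this value attains
$$G(u)=\min_{\epsilon\ge\epsilon_0}\Big[\sum_i\log(1+u_i/\epsilon)+i_0\log\epsilon\Big].$$
The bracket is concave in $u$, so $W_i(u)=1/(u_i+\epsilon(u))$ satisfies (1). Counting the large entries softly therefore makes the rule biconvex.

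### 2.2 Construction of cycles

Put $V=-W$. We look for periodic sequences $u_t\in\mathbb R_+^n$ satisfying
$$u_{t+1}=Bu_t+PV(u_t)+c.\tag{2}$$
If $B=0$ and $P$ is symmetric positive definite, such a sequence is a run of Algorithm 1 with $A=\sqrt\lambda\,P^{-1/2}$ and $y=Ac$. Indeed, $A^T(Au_{t+1}-y)=-\lambda W(u_t)$, and any $w\ge0$ is a subgradient of $x\mapsto\langle w,|x|\rangle$ at every $x\ge0$.

Recall that $V$ is *monotone* if $\langle V(u)-V(v),u-v\rangle\ge0$ for all $u,v$. We write $V'$ for the pointwise Jacobian and $DV$ for the distributional derivative. The proof of Theorem 1 relies on the following known results.

**Theorem 2.** *Let $V:U\to\mathbb R^n$.*

1. ([9, 2]) *If $V$ is monotone, it is differentiable almost everywhere and locally of bounded variation. Moreover, $e^T(DV)e$ is a nonnegative measure for each $e\in\mathbb R^n$.*
2. ([1]; see also [3]) *If $V$ is locally of bounded variation and differentiable almost everywhere, then $DV=V'\,du+R\,\sigma$. Here $\sigma$ is a nonnegative singular measure, and the matrix $R$ has rank one $\sigma$-almost everywhere.*
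3. ([15]) *If $V$ is differentiable almost everywhere, it agrees with some $C^1$ map outside a set of arbitrarily small measure.*

**Lemma 1.** *If $V$ is monotone on $\mathbb R_+^n$ and $V'$ is symmetric almost everywhere in $U$, then $W$ is biconvex.*

*Proof.* By Theorem 2, $\sigma$-almost everywhere we have $R=ab^T$ with $\langle a,e\rangle\langle b,e\rangle\ge0$ for all $e$. This forces $a$ and $b$ to be parallel (compare [2]). Hence $DV$ is symmetric and positive semidefinite. Since $U$ is convex, $V=\nabla\phi$ almost everywhere for a convex $\phi:U\to\mathbb R$.

Extend $\phi$ to $\mathbb R_+^n$ by lower semicontinuity. Its boundary values lie in $(-\infty,+\infty]$ and are limits along segments from $U$ [13, Theorem 7.5].

Fix any $u\in\mathbb R_+^n$ and write $u_s=u+s(v-u)$. By Fubini's theorem, almost every $v\in U$ has $V(u_s)=\nabla\phi(u_s)$ for almost every $s\in(0,1)$. For such $v$, monotonicity gives
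$$\phi(v)-\phi(u_r)=\int_r^1\langle V(u_s),v-u\rangle\,ds\ge(1-r)\langle V(u),v-u\rangle.$$
Letting $r\to0$ shows that $\phi(u)$ is finite and that $\phi(v)\ge\phi(u)+\langle V(u),v-u\rangle$. This extends to all $v\in U$ by continuity, and to the boundary along segments. So $G=-\phi$ satisfies (1). ∎

Call $z_0\in U$ *regular* if $V$ is differentiable at $z_0$ and agrees with a $C^1$ map $\widetilde V$ on a measurable set $C$ of density one at $z_0$. In that case $\widetilde V'(z_0)=V'(z_0)$. If $V$ is differentiable almost everywhere, almost every point is regular, by Theorem 2.

The next lemma turns a resonance of the linearization into an exact cycle. Its first half is the classical reduction at a root of unity [8]. Its second half moves the cycle into the set where $V=\widetilde V$.

**Lemma 2.** *Let $z_0$ be regular and $M=V'(z_0)$. Let $B_p,P_p$ depend smoothly on $p\in\mathbb R^2$, and set $T_p=B_p+P_pM$. Assume that:*

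- *$T_{p_0}$ has an algebraically simple eigenvalue $\zeta$ that is a primitive $N$-th root of unity, with $N\ge3$;*
- *no $N$-th root of unity outside $\{1,\zeta,\bar\zeta\}$ is an eigenvalue of $T_{p_0}$;*
- *the eigenvalue $\mu(p)$ that continues $\zeta$ has an invertible differential $\mathbb R^2\to\mathbb C$ at $p_0$.*

*Then, for some $p$ arbitrarily close to $p_0$ and some $c$, recurrence (2) with $B=B_p$ and $P=P_p$ has a solution in $U$ of least period $N$.*

*Proof.* Put $T=T_{p_0}$. Choose $v,\ell$ with $Tv=\zeta v$, $\ell^TT=\zeta\ell^T$ and $\ell^Tv=1$. Let $Z$ be the space of $N$-periodic sequences in $\mathbb R^n$ with zero mean, and let $\Pi$ subtract the mean from a periodic sequence. Define
$$\hat\eta_j=\frac1N\sum_{t=0}^{N-1}\zeta^{-jt}\eta_t,\qquad Z_0=\{\eta\in Z:\ell^T\hat\eta_1=0\},\qquad \xi^0_t=\zeta^tv+\bar\zeta^t\bar v.$$
The subspace $Z_0$ has real codimension two in $Z$, and the $N$ points $\xi^0_t$ are distinct.

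Let $V_r(x)=[\widetilde V(z_0+rx)-\widetilde V(z_0)]/r$. For $\|z\|_2<1$ and $\xi\in\xi^0+Z_0$, set
$$\Phi_r(z,\xi,p)=\Pi\big(\xi_{t+1}-B_p\xi_t-P_pV_r(z+\xi_t)\big)_t\in Z.$$
As $r\to0$, $\Phi_r$ converges in $C^1$ on bounded sets to $\Phi_0=(\xi_{t+1}-T_p\xi_t)_t$. This limit does not depend on $z$ and vanishes at $(\xi^0,p_0)$.

We claim that its differential there is an isomorphism $Z_0\times\mathbb R^2\to Z$. Let $(\eta,q)$ be in the kernel, and let a dot denote differentiation in the direction $q$.

- For $j\not\equiv0,\pm1 \pmod N$, we get $(\zeta^jI-T)\hat\eta_j=0$, so $\hat\eta_j=0$.
- For $j=1$, we get $(\zeta I-T)\hat\eta_1=\dot Tv$. Multiplying by $\ell^T$ gives $\dot\mu=\ell^T\dot Tv=0$, so $q=0$. Then $\hat\eta_1\in\mathbb Cv$, and $\ell^T\hat\eta_1=0$ forces $\hat\eta_1=0$.

The coefficient $\hat\eta_{-1}$ is the conjugate of $\hat\eta_1$, and $\hat\eta_0=0$. The kernel is therefore trivial, and the claim follows by counting dimensions.

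By the implicit function theorem, for small $r$ the equation $\Phi_r=0$ has a $C^1$ solution $z\mapsto(\xi^r(z),p^r(z))$ on the unit ball. It tends in $C^1$ to the constant $(\xi^0,p_0)$. Consequently, for small $r$, each map $z\mapsto z+\xi^r_t(z)$ is injective, has Jacobian determinant at least $1/2$, and takes values in a fixed ball $\mathcal B$.

Put $u_t(z)=z_0+r(z+\xi^r_t(z))$. The set of $z$ for which some $u_t(z)$ lies outside $C$ has measure at most
$$2N\,\operatorname{vol}\{x\in\mathcal B:z_0+rx\notin C\}.$$
This tends to zero, because $C$ has density one at $z_0$. Hence, for small $r$, some $z$ has all $u_t(z)$ in $C$. For this $z$ and $p=p^r(z)$, the equation $\Phi_r=0$ says that $u_{t+1}-B_pu_t-P_pV(u_t)$ is independent of $t$. Its value is the required $c$. ∎

*Proof of Theorem 1.* Assume statement 1, and let $F(x)=\frac12\|y-Ax\|_2^2+\lambda G(|x|)$. By (1) and the optimality of $x(t+1)$,
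$$F(x(t))-F(x(t+1))\ \ge\ L_t(x(t))-L_t(x(t+1))\ \ge\ \tfrac12\|A(x(t+1)-x(t))\|_2^2.\tag{3}$$
Taking $v=0$ in (1) gives $G\ge G(0)$, so statement 2 follows by summation. The implications $2\Rightarrow3\Rightarrow4$ are immediate. We now assume statement 4.

*Step 1: $V$ is monotone on $\mathbb R^n_+$.* Otherwise there are $u,u'$ such that $d=u'-u$ and $e=V(u)-V(u')$ satisfy $\langle d,e\rangle>0$. The matrix
$$P=I-\frac{ee^T}{\|e\|_2^2}+\frac{dd^T}{\langle d,e\rangle}$$
is positive definite, and $Pe=d$. With $B=0$ and $c=u'-PV(u)$, recurrence (2) exchanges $u$ and $u'$. This is a cycle.

*Step 2: at a regular point, $M=V'$ is symmetric or skew-symmetric.* Write $M=H+K$, with $H$ symmetric and $K$ skew. Step 1 gives $H\succeq0$. Suppose both parts are nonzero, and pick $e$ with $He\ne0$ and $Ke\neq0$. Both have nonzero compressions to the plane spanned by $e$ and $Ke$. In a suitable orthonormal basis, the leading $2\times2$ block of $M$ is therefore
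$$\begin{pmatrix}a&-\kappa\\ \kappa&b\end{pmatrix},\qquad a>0,\quad b\ge0,\quad\kappa\ne0.\tag{4}$$

In this basis take $B_p=0$ and $P_p=\operatorname{diag}(p_1,p_2,\delta,\dots,\delta)$, with $p_1,p_2>0$. For $\delta=0$, the spectrum of $P_pM$ consists of $n-2$ zeros and two numbers with sum $ap_1+bp_2$ and product $\Delta p_1p_2$, where $\Delta=ab+\kappa^2$.

On the arc defined by $\Delta p_1p_2=1$ and $ap_1>bp_2$, the sum takes every value above $2\sqrt{ab/\Delta}$. This bound is less than $2$. So, for large $N$, there is a point of the arc at which the two eigenvalues are $e^{\pm2\pi i/N}$. The map from $p$ to the sum and product has Jacobian determinant $\Delta(ap_1-bp_2)\ne0$. Hence the eigenvalue in the upper half-plane has an invertible differential.

For small $\delta>0$, the implicit function theorem gives a nearby $p_0$ at which this eigenvalue is again exactly $e^{2\pi i/N}$. It remains simple, its differential remains invertible, and the other $n-2$ eigenvalues are close to zero. Now $P_{p_0}\succ0$, so Lemma 2 yields a cycle, a contradiction.

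*Step 3: $V'$ is symmetric on the open set where $V$ is $C^1$.* Otherwise $V'$ is non-symmetric on a ball, and thus skew on it by Step 2. Integration along segments gives $\langle V(u)-V(z),u-z\rangle=0$ for $u,z$ in the ball. Differentiating in $z$ gives $V(u)=V(z)+M(u-z)$, where $M=V'(z)$.

Since $M$ is skew and nonzero, $M^2\xi=-\kappa^2\xi$ for some $\kappa>0$ and some arbitrarily short $\xi\neq0$. With $B=0$, $P=I/\kappa$ and $c=z-PV(z)$, the point $z+\xi$ has period four. This is again a cycle.

Thus $V'$ is symmetric almost everywhere, and Lemma 1 gives statement 1. ∎

Piecewise smoothness served only to exclude nonzero skew Jacobians. Theorem 1 therefore also holds for any rule whose Jacobian has nonzero trace at almost every point where it exists.

For biconvex rules and $m<n$, (3) gives numerical convergence under assumptions like those of [6]. Suppose that $(x(t),w(t))$ is bounded and that the Lasso solution is unique at each accumulation point of the weights. The middle term of (3) tends to zero. So, along any convergent subsequence of $(x(t),x(t+1),w(t))$, the first two limits solve the same Lasso and must coincide.

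Statement 4 cannot be restricted to cycles of bounded length, even for $n=2$.

**Proposition 1.** *For every $N$ there is a smooth rule on $\mathbb R^2_+$ that is not biconvex, but has no cycle of period at most $N$ for any invertible $A$.*

*Proof.* Let $G(u)=\sum_i\log(1+u_i)$ and $W=\nabla G+\eta R$. Here $R$ is a smooth field that is not a gradient and has compact support $C\subset U$. For small $\eta>0$, $W$ is positive and not biconvex.

Along a cycle, put $u_t=|x(t)|$ and $d_t=u_{t+1}-u_t$. The second inequality in (3) holds for every rule. Summing it over a period gives $\sum_t\langle W(u_t),d_t\rangle<0$.

On the other hand, $\sum_t\langle\nabla G(u_t),d_t\rangle$ is the sum of the nonnegative gaps $G(u_t)+\langle\nabla G(u_t),d_t\rangle-G(u_{t+1})$. So some $u_t$, say $u_0$, lies in $C$. Suppose the period is at most $N$. Let $\rho$ be the largest $\|d_t\|_2$ among the steps that start within distance $N$ of $C$.

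The gap of that step is at least $c_1\min\{\rho^2,\rho\}$, because $G$ is concave, and strongly concave on bounded sets. We also have
$$\Big|\sum_t\langle R(u_t),d_t\rangle\Big|\le c_2\min\{\rho^2,\rho\}.$$
For $\rho>1$, this holds because $R$ is bounded and vanishes outside $C$. For $\rho\le1$, all steps have length at most $\rho$, and we may replace $R(u_t)$ by $R(u_t)-R(u_0)$ in the sum. The constants $c_1,c_2>0$ depend only on $N$ and $R$. Any $\eta\le c_1/c_2$ gives a contradiction. ∎

## 3 The IST variant

We turn to the second algorithm of [6], always under its step condition $\tau\|A\|_2^2<1$. The operator $\mathbb S_{\lambda w}$ is soft thresholding with thresholds $\lambda w_i$.

> **Algorithm 2 (Lasso IRL1 IST with rule $W$).** Given $x(0)\in\mathbb R^n$ and $\lambda,\tau>0$, for $t=0,1,\dots$
>
> 1. $w(t)=W(|x(t)|)$
> 2. $x(t+1)=\mathbb S_{\lambda w(t)}\big[x(t)+\tau A^T(y-Ax(t))\big]$

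**Theorem 3.** *For an arbitrary map $W:\mathbb R_+^n\to\mathbb R_+^n$, the following are equivalent.*

1. *$W$ is biconvex.*
2. *Whenever $A$ is invertible, every run of Algorithms 1 and 2 converges numerically.*
3. *Whenever $A$ is invertible, neither algorithm has a cycle.*

*If $W$ is continuous on $\mathbb R_+^n$ and locally Lipschitz on $U$, the equivalence also holds with Algorithm 2 alone.*

For this algorithm, the resonance comes from the following matrix lemma.

**Lemma 3.** *Let $M$ be a real non-symmetric matrix with no negative real eigenvalue. Then there are a symmetric $S$ and a non-real eigenvalue $\nu$ of $S+M$ such that $0\prec S\prec|\nu|I$.*

*Proof.* If $M$ has a non-real eigenvalue, take $S=\delta I$ with $\delta$ small. Otherwise all eigenvalues are real and nonnegative. Since $M$ is not symmetric, it has either a Jordan chain of length two or two non-orthogonal eigenvectors with different eigenvalues. In both cases, $M$ has an invariant plane on which it is not symmetric.

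In an orthonormal basis, the restriction is a matrix as in (4), now with $a\ge b$ and $\kappa>0$. Its eigenvalues are real and nonnegative, so
$$s:=a-b-2\kappa\ge0,\qquad a+b\ge0,\qquad ab+\kappa^2\ge0.$$
If $b<0$, these give $\kappa^2\ge a|b|\ge b^2$. Thus $b+\kappa\ge0$ in all cases, and equality forces $a=\kappa$ and $s=0$.

Complete the basis and take $S=\operatorname{diag}(\delta,s+2\delta,\delta,\dots,\delta)$, with small $\delta>0$. The plane is invariant under $S+M$, and the diagonal entries of the restriction differ by $2\kappa-\delta$. Its eigenvalues are therefore non-real, with
$$|\nu|^2=(a+\delta)(a-2\kappa+2\delta)+\kappa^2.$$
If $b+\kappa>0$, then $|\nu|\to s+b+\kappa>s$ as $\delta\to0$. If $b+\kappa=0$, then $|\nu|^2=\kappa\delta+2\delta^2>4\delta^2$. Either way, $|\nu|>\|S\|_2$ for small $\delta$. ∎

*Proof of Theorem 3.* Let $W$ be biconvex. Inequality (3) used no regularity, so it covers Algorithm 1. For Algorithm 2, put $d=x(t+1)-x(t)$. The optimality condition of soft thresholding gives
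$$\tau\langle A^T(Ax(t)-y),d\rangle+\lambda\langle w(t),|x(t+1)|-|x(t)|\rangle\le-\|d\|_2^2.$$
By (1), the function $\frac\tau2\|y-Ax\|_2^2+\lambda G(|x|)$ decreases by at least $\|d\|_2^2-\frac\tau2\|Ad\|_2^2\ge\frac12\|d\|_2^2$. It is bounded below, so Algorithm 2 converges numerically, in fact for every $A$. Hence $1\Rightarrow2\Rightarrow3$.

For the converse, assume that Algorithm 2 has no cycle. A nonnegative solution of (2) with $0\prec B\prec I$ and $P=\lambda I$ is a run of Algorithm 2, with
$$A=\big((I-B)/\tau\big)^{1/2},\qquad y=A^{-1}c/\tau.$$
Indeed, the vector being thresholded is $Bu_t+c=u_{t+1}+\lambda W(u_t)$. We show that $M=V'(z)$ is symmetric positive semidefinite at every regular point $z$.

First, $M$ has no negative eigenvalue. Suppose that $Me=-\gamma e$, with $e\neq 0$ and $\gamma>0$. Put $d=re$ and $\lambda=3/(2\gamma)$. Then
$$-\lambda[V(z+d)-V(z)]=\tfrac32d+o(r).$$
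This vector equals $(I+B)d$ for some symmetric $B=\frac12I+o(1)$. For small $r$ and $c=z+d-Bz-\lambda V(z)$, recurrence (2) exchanges $z$ and $z+d$, which is excluded.

Next, suppose that $M$ is not symmetric, and take $S$ and $\nu$ from Lemma 3. The discriminant of the characteristic polynomial of $S+M$ is a polynomial in $S$. It is nonzero when $S$ is diagonal with widely separated entries. After a small symmetric perturbation of $S$, we may therefore assume that $S+M$ has only simple eigenvalues. Set
$$B_p=p_2(S+p_1I),\qquad P_p=p_2I.$$
Then $T_p$ has the eigenvalue $\mu(p)=p_2(\nu+p_1)$. Its differential is invertible for $p_2>0$, because $\nu$ is not real.

The argument of $\nu+p_1$ is a rational multiple of $\pi$ for a dense set of $p_1$. Each eigenvalue $\nu'\notin\{\nu,\bar\nu\}$ of $S+M$ satisfies $|\nu'+p_1|=|\nu+p_1|$ for at most one $p_1$. Choose a small $p_1$ in the dense set that avoids these values, and let $p_2=1/|\nu+p_1|$. Then $0\prec B_p\prec I$, and all the assumptions of Lemma 2 hold. This produces a cycle, so $M$ must be symmetric.

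If Algorithm 1 has no cycle either, Step 1 of the proof of Theorem 1 shows that $V$ is monotone. That step used no regularity. By Theorem 2, almost every point is regular, and Lemma 1 shows that $W$ is biconvex.

If instead $W$ is continuous and locally Lipschitz, almost every point is regular by Rademacher's theorem and Theorem 2. So $V'\succeq0$ almost everywhere. Hence $V$ is monotone on $U$, and by continuity on $\mathbb R_+^n$. Lemma 1 applies again. ∎

### 3.1 Numerical examples

The cycles constructed so far use tuned data and a tuned starting point. For rules a) and b), we now show that Algorithm 1 also fails robustly, with $m<n$ and the usual initialization. We use these settings:

- Rule a): $m=18$, $n=80$, $\epsilon_0=10^{-3}$ and $i_0=3$. This follows the prescription of [4], since $m/(4\ln(n/m))\approx3.02$.
- Rule b): $m=2$, $n=3$, $\beta=1$ and $\epsilon=0.1$.

**Proposition 2.** *In each setting there are a nonempty open set of pairs $(A,y)$ and a $\lambda_0>0$ with the following property. For $0<\lambda<\lambda_0$, every run of Algorithm 1 from $x(0)=0$ alternates, for all $t\ge1$, between two disjoint closed balls. The same holds when the weighted Lasso is replaced by the weighted BP, as in [4, 5].*

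*Proof.* For rule a), take the following vectors in $\mathbb R^{19}$:
$$u=(10030,\,45,\,5,\,\underbrace{1,\dots,1}_{15},\,0),\qquad u'=(9980,\,80,\,20,\,\underbrace{0,\dots,0}_{15},\,1).$$
Here $\epsilon(u)=5$ and $\epsilon(u')=20$. For rule b), take $u=(1,4,0)$ and $u'=(3,0,1)$.

Let $A_0$ have full row rank and kernel spanned by $d=u'-u$, and put $y_0=A_0u$. For rule a), append 61 zero columns; the corresponding coordinates vanish in every weighted BP solution. The BP then amounts to minimizing the convex function $s\mapsto\sum_iw_i|u_i+sd_i|$. Its slopes, rounded to three decimals, are as follows.

| Rule | $w$ | Just left of $0$ | On $(0,1)$ | Just right of $1$ | Unique solution |
|---|---|---|---|---|---|
| a) | $(1,\dots,1)$ | $-16$ | $-14$ | $16$ | $u'$ |
| a) | $W(u')$ | $-0.078$ | $0.018$ | $1.518$ | $u$ |
| a) | $W(u)$ | $-0.505$ | $-0.105$ | $4.895$ | $u'$ |
| b) | $(1,1,1)$ | $-3$ | $-1$ | $7$ | $u'$ |
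| b) | $W(u')$ | $-1.240$ | $0.579$ | $2.530$ | $u$ |
| b) | $W(u)$ | $-0.636$ | $-0.148$ | $1.420$ | $u'$ |

Since $W(0)$ has equal entries, BP reweighting generates $0,u',u,u',u,\dots$

To prove robustness, let $w_0$ be one of $W(0),W(u),W(u')$, and let $\bar x$ be its BP solution. Let $(A,y,w,\lambda)\to(A_0,y_0,w_0,0)$. The point $\tilde x=\bar x+A^T(AA^T)^{-1}(y-A\bar x)$ satisfies $A\tilde x=y$ and tends to $\bar x$. Every Lasso or BP solution $x$ obeys
$$\langle w,|x|\rangle\le\langle w,|\tilde x|\rangle,\qquad\|y-Ax\|_2^2\le2\lambda\langle w,|\tilde x|\rangle.$$
These solutions are therefore bounded. Each of their accumulation points solves the limiting BP, and so equals $\bar x$.

Both rules are continuous. Hence, for $(A,y)$ near $(A_0,y_0)$ and small $\lambda$, one iteration sends two sufficiently small balls around $u$ and $u'$ into each other. It also sends $0$ into the ball around $u'$. ∎

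In particular, these failures have positive probability under any everywhere positive density for $(A,y)$, such as a Gaussian matrix with Gaussian measurement noise. We make no claim about the size of that probability.

## 4 Conclusions

The biconvex structure used in [6] characterizes the reweighting rules for which both algorithms are guaranteed to converge numerically. For piecewise smooth rules, the main algorithm alone forces this structure. A single asymmetric Jacobian at a point of smoothness therefore excludes any convergence theorem valid for all data, whatever its method of proof. This applies to two published rules, and example c) repairs the first of them.

Two questions remain open: whether Theorem 1 holds without any regularity assumption, and what the exact characterization is for a fixed $m<n$, where Corollary 1 gives a necessary condition.
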